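# A Sharp Discrepancy Condition for Perturbation Resilient Strong Convergence of General Dynamic String-Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unevenly the strings of the General Dynamic String-Averaging (GDSA) method of Barshad and Censor may be used before summable perturbations can destroy its strong convergence. We consider $\limsup$-admissible schemes in Hilbert space, with finitely many relaxed firmly nonexpansive input operators, whose output operators have a common fixed point. The discrepancy of a scheme measures how far the accumulated weights of its strings deviate from fixed proportions. Let $\psi\ge1$ be nondecreasing. We prove that all such schemes of discrepancy $O(\psi(n))$ are strongly bounded perturbations resilient if and only if
$$\sum_{n\ge2}\frac{1}{n\,(\log n)\,\psi(n)^2}=\infty .$$
Thus discrepancy $O((\log\log n)^\alpha)$ guarantees resilience exactly when $\alpha\le1/2$. Whenever the series converges, we construct an inconsistent scheme with two nonlinear output operators that converges strongly from every starting point, but loses this property after one arbitrarily small perturbation. In particular, the strong resilience assertion of the original GDSA theorem needs an additional hypothesis. The same test decides whether superiorization always preserves strong convergence in this class.

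## 1 Introduction

String-averaging methods go back to Censor, Elfving and Herman [8]. Censor and Zaslavski [9] allowed the strings and weights to vary between iterations and proved perturbation resilience for consistent, boundedly regular feasibility problems. Barshad and Censor [3] extended this framework to relaxed firmly nonexpansive input operators that need not have a common fixed point. Their General Dynamic String-Averaging (GDSA) method converges weakly if the output operators have a common fixed point and each of them recurs with bounded gaps. The latter property is called $\limsup$-admissibility.

Part (iv) of their main theorem [3, Theorem 4.8], restated in [5, Theorem 2.22], asserts that strong convergence, when it occurs, also survives summable perturbations. Its proof invokes a theorem of Butnariu, Reich and Zaslavski [6], which assumes convergence from every starting point *and every starting time*. The perturbation analysis of Bargetz, Reich and Zalas [2] also uses restarted runs. Regularity assumptions, such as those of [3, Theorem 4.8(iii)] and [4], provide convergence from every starting time. The definition of resilience, however, provides it only from time zero.

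In this paper we find out when time zero is enough. The answer depends on the discrepancy of the control (Definition 3.1). Under the hypotheses of [3], a growth bound $\psi$ on the discrepancy guarantees strong resilience if and only if
$$\sum_{n\ge2}\frac{1}{n\,(\log n)\,\psi(n)^2}=\infty. \tag{1.1}$$
This is Theorem 4.7 below. Sufficiency requires no regularity. We show that every perturbed run is eventually approximated, to any prescribed accuracy, by an exact run started at time zero.

Necessity is proved by an example, which also shows that the strong part of [3, Theorem 4.8(iv)] is false as stated. The weak part, and the strong part under the assumptions of [3, Theorem 4.8(iii)], are unaffected. Without admissibility an example would be immediate: precede a weakly but not strongly convergent iteration, such as those of Genel and Lindenstrauss [10] or Hundal [11], by a constant operator. In our example there are only two output operators, and both occur in any four consecutive steps.

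Several ingredients have precedents. Transferring convergence from one evolution to another is the subject of the theory of asymptotic equivalence and almost-orbits [1, 12]. Lemma 2.5 is a form of the estimate for cocoercive operators evaluated at a displaced point, as used by Svaiter [13]. Lemma 4.1 is the classical contraction property of the Hellinger distance, and the "gates" in our example are modeled on Taylor's shear dispersion [14]. To our knowledge, the test (1.1), the shadowing theorem and the example are new.

Section 2 fixes the setting. In Section 3 we prove that (1.1) is sufficient. In Section 4 we construct the example and deduce the main theorem. Section 5 treats superiorization, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\mathbb N=\{0,1,2,\dots\}$ and $\mathcal H$ is a real Hilbert space. We write:

- $Id$ for the identity operator and $\mathrm{Fix}\,T$ for the set of fixed points of $T$;
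- $a_+$ for $\max\{a,0\}$, $1_B$ for the indicator function of a set $B$, and $|I|$ for the length of an interval $I$;
- $\psi$ for a nondecreasing function from $\mathbb N$ to $[1,\infty)$.

The sum of $1/(n\log n)$ over $2^{2^j}\le n<2^{2^{j+1}}$ tends to $\log2$. Hence (1.1) is equivalent to
$$\sum_{j\ge1}\psi\big(2^{2^j}\big)^{-2}=\infty. \tag{2.1}$$

We recall the setting of [3, Section 4]. An operator is *firmly nonexpansive* if it has the form $(Id+R)/2$ with $R$ nonexpansive. If $P$ is the metric projection onto a nonempty, closed and convex set, then $P$ and $Id-P$ are firmly nonexpansive.

The *input operators* are $U_1,\dots,U_m$, where $U_i=Id+\alpha_i(U_i'-Id)$ with $U_i'$ firmly nonexpansive and $\alpha_i\in(0,2]$. A *string* $t=(t_1,\dots,t_s)$ of indices defines the operator $V[t]:=U_{t_s}\cdots U_{t_1}$. For each $k\in\mathbb N$, let $\Omega_k$ be a nonempty set of strings, with positive weights $\omega_k(t)$ of sum 1. The lengths of the strings are bounded, with maximum $\mathcal M$, so $\Theta:=\bigcup_k\Omega_k$ is finite. We put $\omega_k(t):=0$ for $t\in\Theta\setminus\Omega_k$. The *output operators* $T_k$, the target set $C$ and the constant $\rho$ are
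$$T_k:=\sum_{t\in\Theta}\omega_k(t)V[t],\qquad C:=\bigcap_{k\in\mathbb N}\mathrm{Fix}\,T_k,\qquad \rho:=\min\Big\{1,\ \frac1{\mathcal M}\min_i\frac{2-\alpha_i}{\alpha_i}\Big\}.$$

**Algorithm 2.1** (GDSA [3, Algorithm 4.5]). Given $\varepsilon\in(0,1]$, numbers $\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$ and $x^0\in\mathcal H$, set
$$x^{k+1}:=G_kx^k,\qquad\text{where }G_k:=Id+\lambda_k(T_k-Id).$$

We call these data, apart from $x^0$, a *scheme*. A sequence $\{x^k\}_{k\ge q}$ satisfying the recurrence is an *orbit from time $q$*.

**Definition 2.2** ([3, Definition 4.2]). A scheme is *$\limsup$-admissible* if for each output operator $T$ there is an integer $M_T$ such that $T$ occurs among any $M_T$ consecutive terms of $\{T_k\}$.

When an output operator recurs, we always represent it by the same strings and weights. This convention does not change the iterates. Since $\Theta$ is finite, $\limsup$-admissibility then gives an integer $M\ge1$ and $\kappa>0$ such that
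$$\sum_{l=k}^{k+M-1}\omega_l(t)\ge\kappa\qquad(k\in\mathbb N,\ t\in\Theta). \tag{2.2}$$

**Definition 2.3** ([3, Definition 2.24]). A scheme with $C\neq\emptyset$ is *strongly bounded perturbations resilient*, or briefly *strongly resilient*, if the following implication holds. If every orbit from time 0 converges strongly to a point of $C$, then so does every sequence satisfying
$$y^{k+1}=G_k(y^k+\beta_kv^k),$$
where $\beta_k>0$, $\sum_k\beta_k<\infty$ and $\{v^k\}$ is bounded.

Here "strongly" refers only to convergence in norm.

**Lemma 2.4.** *For each $t\in\Theta$, the operator $A=Id-V[t]$ satisfies*
$$2\langle Ax-Ay,x-y\rangle\ge(1+\rho)\|Ax-Ay\|^2\qquad(x,y\in\mathcal H). \tag{2.3}$$

**Proof.** By [3, Theorem 2.12 and Corollary 2.17], which are taken from [7], we have $\|V[t]x-V[t]y\|^2\le\|x-y\|^2-\rho\|Ax-Ay\|^2$. Expanding the left-hand side gives (2.3). ∎

**Lemma 2.5.** *Let finitely many operators $A_i$, not necessarily distinct, satisfy (2.3) with the same $\rho\ge0$. Let $\mu_i\ge0$ and suppose that $\gamma:=1+\rho-\sum_i\mu_i>0$. For $x,u,w_i\in\mathcal H$, put $d_i:=A_ix-A_iw_i$. Then*
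$$\begin{aligned}\Big\|x-u-\sum_i\mu_id_i\Big\|^2&\le\|x-u\|^2+\sum_i\mu_i\big(2\|d_i\|\,\|w_i-u\|-\gamma\|d_i\|^2\big)\\&\le\|x-u\|^2+\gamma^{-1}\sum_i\mu_i\|w_i-u\|^2.\end{aligned}$$

**Proof.** Writing $x-u=(x-w_i)+(w_i-u)$, we get
$$2\langle d_i,x-u\rangle\ge(1+\rho)\|d_i\|^2-2\|d_i\|\,\|w_i-u\|.$$
Also $\|\sum_i\mu_id_i\|^2\le(\sum_i\mu_i)\sum_i\mu_i\|d_i\|^2$. Expanding the square gives the first inequality. The second follows from $2ab-\gamma a^2\le b^2/\gamma$. ∎

Taking all $w_i=u$ shows that each $G_k$ is nonexpansive. In particular, $C$ is closed.

## 3 The discrepancy of a control and the shadowing of inexact orbits

In this section we show that (1.1) implies a property stronger than resilience.

**Definition 3.1.** Given a probability vector $\bar\omega$ on $\Theta$, the *discrepancy* of a scheme is
$$\Delta(n):=\max_{k\le n}\ \max_{t\in\Theta}\Big|\sum_{l<k}\lambda_l\big(\omega_l(t)-\bar\omega(t)\big)\Big|.$$
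The scheme has *discrepancy $O(\psi)$* if $\Delta(n)=O(\psi(n))$ for some $\bar\omega$.

**Definition 3.2.** A scheme has the *shadowing property* if, for each $\delta>0$ and each sequence $\{y^k\}$ with $\sum_k\|y^{k+1}-G_ky^k\|<\infty$, there is an orbit $\{x^k\}$ from time 0 with $\limsup_k\|x^k-y^k\|\le\delta$.

**Lemma 3.3.** *Assume that $C\ne\emptyset$.*

*(i) The shadowing property implies strong resilience.*

*(ii) It suffices to verify Definition 3.2 when $\{y^k\}_{k\geq q}$ is an orbit from an arbitrary time $q$.*

**Proof.** (i) A sequence $\{y^k\}$ as in Definition 2.3 satisfies $\|y^{k+1}-G_ky^k\|\le\beta_k\|v^k\|$. If all orbits from time 0 converge strongly to points of $C$, then for each $\delta>0$ there is $z\in C$ with $\limsup_k\|y^k-z\|\le\delta$. So $\{y^k\}$ is a Cauchy sequence and its limit lies in $C$.

(ii) By nonexpansiveness, the orbit from time $q$ that starts at $y^q$ stays within $\sum_{k\ge q}\|y^{k+1}-G_ky^k\|$ of $\{y^k\}$. This bound tends to 0 as $q\to\infty$. ∎

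Assume now that (2.2) holds and fix $z\in C$. Put
$$A_t:=Id-V[t]-(z-V[t]z),\qquad c_k(t):=\lambda_k\omega_k(t).$$
Each $A_t$ satisfies (2.3) and vanishes at $z$. Since $T_kz=z$, the subtracted constants cancel, and
$$G_k=Id-\sum_tc_k(t)A_t .$$

Fix an orbit $\{y^l\}_{l\ge q}$ and set $e_l:=\sum_tc_l(t)\|A_ty^l\|$. The first inequality of Lemma 2.5, with $u=w_i=z$, gives
$$\|y^{l+1}-z\|^2\le\|y^l-z\|^2-\varepsilon\sum_tc_l(t)\|A_ty^l\|^2 .$$
As $\sum_tc_l(t)=\lambda_l\le2$, the Cauchy–Schwarz inequality yields
$$\sum_{l\ge q}e_l^2<\infty. \tag{3.1}$$
Note also that $\|y^{l+1}-y^l\|\le e_l$.

Put $s_k:=\sum_{l<k}\lambda_l$. For a given $n\ge q$, let $\chi(k)$ be the largest integer with $s_{\chi(k)}\le s_k+s_n$. The function $\chi$ is nondecreasing and takes each value at most $1+2/\varepsilon$ times. Moreover,
$$\max\{k,n\}\le\chi(k)\le k+2n/\varepsilon,\qquad 0\le s_k+s_n-s_{\chi(k)}<2. \tag{3.2}$$
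The next lemma estimates the effect of restarting the control at the point $y^n$.

**Lemma 3.4.** *There is a constant $K$, depending only on $\varepsilon$, $M$ and $\kappa$, with the following property. For all sufficiently large $n$, the orbit from time 0 with $x^0=y^n$ satisfies*
$$\|x^N-y^{\chi(N)}\|^2\le K\big(1+\Delta(n^3)\big)^2\sum_{n\le l<n^4}e_l^2\qquad\text{whenever }\chi(N)\le n^3 .$$

**Proof.** We rearrange the increments of $\{y^l\}_{l\ge n}$ so that they follow the control of $\{x^k\}$. Write $\Delta:=\Delta(n^3)$. For $t\in\Theta$, $k\ge0$ and $l\ge n$, put
$$a_t(k):=\sum_{i<k}c_i(t),\qquad b_t(l):=a_t(l)-a_t(n),$$
$$I^t_k:=[a_t(k),a_t(k+1)],\qquad J^t_l:=[b_t(l),b_t(l+1)].$$
By (2.2), each of the families $\{I^t_k\}_k$ and $\{J^t_l\}_l$ tiles $[0,\infty)$.

Let $k\le N$. By (3.2) and Definition 3.1,
$$|a_t(k)-b_t(\chi(k))|=|a_t(k)+a_t(n)-a_t(\chi(k))|\le3\Delta+2 .$$
Hence $I^t_k$, and the interval between $a_t(k)$ and $b_t(\chi(k))$, both lie within distance $3\Delta+4$ of $b_t(\chi(k))$. The function $b_t$ increases by at least $\varepsilon\kappa$ in any $M$ steps. Therefore $J^t_l$ can meet either interval only if
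$$|l-\chi(k)|\le L:=M\lceil(3\Delta+5)/(\varepsilon\kappa)\rceil. \tag{3.3}$$
Let $r_k$ be the sum of $e_l$ over all $l\ge n$ satisfying (3.3), and define
$$u^k:=y^n-\sum_t\sum_{l\ge n}\big|J^t_l\cap[0,a_t(k)]\big|\,A_ty^l .$$
The same formula with $b_t(\chi(k))$ in place of $a_t(k)$ gives $y^{\chi(k)}$. Consequently,
$$\|u^k-y^{\chi(k)}\|\le r_k,\qquad \|u^k-y^l\|\le2r_k\quad\text{for all }l\ge n\text{ satisfying (3.3)}. \tag{3.4}$$

Put $\mu^t_{kl}:=|I^t_k\cap J^t_l|$. Since $\sum_l\mu^t_{kl}=c_k(t)$, for $k<N$ we have
$$x^{k+1}-u^{k+1}=x^k-u^k-\sum_{t,l}\mu^t_{kl}\,(A_tx^k-A_ty^l).$$
The coefficients sum to $\lambda_k\le2$, so Lemma 2.5, with $\gamma\ge\varepsilon$, and (3.4) give
$$\|x^{k+1}-u^{k+1}\|^2\le\|x^k-u^k\|^2+8r_k^2/\varepsilon .$$
As $u^0=x^0$, it follows that
$$\|x^N-y^{\chi(N)}\|^2\le\frac{16}{\varepsilon}\sum_{k\le N}r_k^2\le\frac{16}\varepsilon\Big(1+\frac2\varepsilon\Big)(2L+1)^2\sum_{l=n}^{n^3+L}e_l^2 .$$
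In the last step we used that each $r_k$ has at most $2L+1$ terms, and that each $e_l$ occurs in at most $(1+2/\varepsilon)(2L+1)$ of the sums $r_k$. Finally, $\Delta\le2n^3$, so $n^3+L<n^4$ for large $n$. ∎

**Theorem 3.5.** *Let a scheme satisfy $C\ne\emptyset$ and (2.2), and have discrepancy $O(\psi)$, where $\psi$ satisfies (1.1). Then it has the shadowing property and is strongly resilient.*

**Proof.** By Lemma 3.3, it suffices to shadow the orbit $\{y^l\}_{l\ge q}$ fixed above. Let $n$ be large and $h:=\lceil2n/\varepsilon\rceil$. Among the $n$ disjoint blocks $[n+ih,n+(i+1)h)$, $0\le i<n$, choose one on which the sum of $e_l^2$ is smallest. Let $N$ be its left endpoint. By (3.2), $N\le\chi(N)\le N+h\le n^3$, and
$$\|y^{\chi(N)}-y^N\|^2\le h\sum_{l=N}^{N+h-1}e_l^2\le\frac hn\sum_{l\ge n}e_l^2 .$$
Let $\{x^k\}$ be the orbit from time 0 with $x^0=y^n$. Nonexpansiveness and Lemma 3.4 give
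$$\sup_{k\ge N}\|x^k-y^k\|^2\le2K\big(1+\Delta(n^3)\big)^2\sum_{n\le l<n^4}e_l^2+\frac{2h}n\sum_{l\ge n}e_l^2. \tag{3.5}$$
By (3.1), the last term tends to 0 as $n\to\infty$.

Take $n=2^{2^j}$, so that $n^4=2^{2^{j+2}}$, and put $\mathcal E_j:=\sum_{n\le l<n^4}e_l^2$ for large $j$. Each $e_l^2$ occurs in at most two of these sums, so $\sum_j\mathcal E_j<\infty$. Comparison with the divergent series (2.1) shows that
$$\liminf_{j\to\infty}\ \psi\big(2^{2^{j+2}}\big)^2\mathcal E_j=0 .$$
Thus the right-hand side of (3.5) tends to 0 along a subsequence, which proves the theorem. ∎

**Example 3.6.** Assume that $C\neq\emptyset$. A constant output operator has $\Delta=0$ for any permitted $\{\lambda_k\}$. If $\lambda_k$ is constant and the scheme sweeps repeatedly through a fixed finite list of output operators, in an arbitrary order within each sweep, then $\Delta$ is bounded. Theorem 3.5 applies in both cases.

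## 4 The sharpness of the discrepancy condition for the GDSA method

Until Theorem 4.7 we assume that the series in (1.1) converges.

Our vectors are square roots of densities of a particle that travels along the integers and passes through a sequence of gates. The control alternates while a particle that is on schedule crosses a gate. Before that time, the control resonates with the gate and kills particles that arrive early. Every particle present at time 0 is early, whereas a perturbation can insert one on schedule.

### 4.1 Parameters, particles and operators

**The parameters.** For $j\ge1$, set
$$N_j:=2^{2^j+j},\qquad D_j:=\min\big\{j,\lfloor\psi(2^{2^j})\rfloor\big\}.$$
Then $N_{j+1}/N_j^2=2^{1-j}$, $\sum_{i\le j}N_i\le2N_j$ and $\sum_jD_j^{-2}<\infty$. Choose positive numbers $b_j\to\infty$ with $\sum_jb_j^3D_j^{-2}<\infty$, and put
$$n_j:=6D_j\lceil D_j/b_j\rceil,\qquad W_j:=n_j/b_j,\qquad\nu_j:=\pi/(3D_j).$$
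Since $n_j/D_j^2\le6/b_j+6/D_j$ and $n_j/W_j^2\le b_j^3/(6D_j^2)$, we have
$$n_j\to\infty,\qquad\nu_j^2n_j\to0,\qquad W_j/n_j\to0,\qquad\sum_jn_j/W_j^2<\infty. \tag{4.1}$$
In particular, $W_j\to\infty$ and $n_j=o(j^2)$. Fix $j_0\ge1$ such that, for all $j>j_0$,
$$W_j\ge2,\qquad2n_j+3\le N_{j-1},\qquad N_j\ge10N_{j-1}.$$

**The control.** We define signs $\sigma_k\in\{+1,-1\}$. For each $j>j_0$, starting at time $50N_j$, repeat the word
$$(+\,+\,-)^{D_j}\,(-\,-\,+)^{D_j} \tag{4.2}$$
as many complete times as fit into $[50N_j,\,100N_j-3N_{j-1})$. The exponents denote repetition. At all other times, let $\sigma_k:=(-1)^k$.

The word (4.2) has even length $6D_j<N_{j-1}$ and sum zero, and its partial sums lie in $[-1,D_j+1]$. Hence:

- **(C1)** The repetitions of (4.2) cover all times in $[50N_j,\,100N_j-4N_{j-1}]$.
- **(C2)** We have $\sigma_k=(-1)^k$ on $[100N_j-3N_{j-1},\,101N_j]$.
- **(C3)** Both signs occur in any four consecutive steps, and $|\sum_{l<k}\sigma_l|\le2\psi(k)$ for all $k$.

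**The states.** The *positions* are the integers $p>211N_{j_0}$. For $j>j_0$, *gate $j$* consists of the positions
$$100N_j<p\le E_j:=100N_j+2n_j+2 .$$
A position outside the gates carries a single state, of measure 1. A position $p$ in gate $j$ carries the states $(p,\theta,c)$, with *phase* $\theta\in[0,2\pi)$, *counter* $c\in[-2W_j,2W_j]$ and measure $d\theta\,dc/(2\pi)$. Let $X$ be the resulting measure space of all states.

Define
$$h_j(c):=W_j^{-1/2}\cos\frac{\pi c}{2W_j}\quad(|c|\le W_j),\qquad f_j(a):=\sqrt{\frac2{N_j}}\,\sin\frac{\pi a}{N_j}\quad(a=0,\dots,N_j),$$
and extend both functions by zero. They are nonnegative unit vectors of $L^2(\mathbb R)$ and $\ell^2(\mathbb Z)$, respectively, and
$$\|h_j'\|=\frac{\pi}{2W_j},\qquad\|f_j(\cdot-1)-f_j\|^2\le\frac{2\pi^2}{N_j^2}. \tag{4.3}$$

**The moves.** A *move of sign $\sigma$* is the following random transition.

1. From position $100N_j$, go to $(100N_j+1,\theta_j,c_j)$, where $\theta_j$ is uniform and $c_j$ has density $h_j^2$.
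2. From $(p,\theta,c)$ in gate $j$, with $p<E_j$, go to $(p+1,\theta,c+\sigma\cos(\nu_jp+\theta))$. The particle is killed if the new counter lies outside $[-2W_j,2W_j]$.
3. From any state at position $E_j$, go to $E_j+1+J_j$, where the *jump* $J_j$ has law $f_j^2$.
4. From any other position $p$, go to $p+1$.

All the variables $\theta_j,c_j,J_j$ are independent. A jump from gate $j$ lands at a position at most $102N_j$, far before the next gate. The shear in rule 2 preserves measure, so a move acts on densities by a positive linear contraction $K_\sigma$ of $L^1(X)$.

A *random particle* makes $\xi_k$ moves of sign $\sigma_k$ between times $k$ and $k+1$. The $\xi_k$ are independent of each other and of all other variables, and equal $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. Their mean is 1 and their variance is $\frac12$. One step acts on densities by $\bar K_{\sigma_k}$, where
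$$\bar K_\sigma:=\big(\tfrac12(Id+K_\sigma)\big)^2 .$$
We continue to update the position $p_k$ after the particle is killed. Then $\{p_k\}$ depends only on the initial time and position, the $\xi_k$ and the jumps.

**Lemma 4.1.** *If $K$ is a positive linear contraction of a real $L^1$ space, then $x\mapsto\sqrt{K(x^2)}$ is nonexpansive on the corresponding $L^2$ space.*

**Proof.** Almost everywhere, $K((sx-y)^2)\ge0$ for all rational $s$. Hence $K(xy)\le\sqrt{K(x^2)K(y^2)}$, and so
$$\big(\sqrt{K(x^2)}-\sqrt{K(y^2)}\big)^2\le K\big((x-y)^2\big).$$
Integration completes the proof. ∎

On $L^2(X)$ we define
$$R_\sigma x:=\sqrt{K_\sigma(x^2)},\qquad Q_\sigma:=\tfrac12(Id+R_\sigma).$$
By Lemma 4.1, $Q_\sigma$ is firmly nonexpansive. Convexity of the square gives $(Q_\sigma x)^2\le\frac12(Id+K_\sigma)(x^2)$ pointwise. Therefore
$$(Q_\sigma Q_\sigma x)^2\le\bar K_\sigma(x^2). \tag{4.4}$$
The operator $Id-Q_\sigma$ satisfies (2.3) with $\rho=1$. Apply Lemma 2.5 to this single operator, with $\mu_1=1$ and with $(Q_\sigma x,Q_\sigma w,w)$ in place of $(x,u,w_1)$. Since $2Q_\sigma w-w=R_\sigma w$, we obtain
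$$\|Q_\sigma Q_\sigma x-R_\sigma w\|^2\le\|x-w\|^2+\tfrac14\|R_\sigma w-w\|^2. \tag{4.5}$$
We use (4.4) to bound all exact orbits and (4.5) to follow a perturbed one.

### 4.2 The strongly convergent but non-resilient GDSA scheme

We first show that a gate kills most particles that reach it while (4.2) is being repeated. Put
$$\zeta_j:=10n_j^{-1/2}+40\nu_jn_j^{1/2}+40W_j/n_j .$$
By (4.1), $\zeta_j\to0$.

**Lemma 4.2.** *Let $j>j_0$. Start a random particle, at any time, at a position at most $100N_j$, and let $k^*$ be the first time with $p_{k^*}>100N_j$. The probability that*
$$50N_j\le k^*\le100N_j-5N_{j-1} \tag{4.6}$$
*and the particle is alive at time $100N_j$ is at most $\zeta_j$.*

**Proof.** We omit the index $j$ from $n,D,W,\nu,\theta$. Condition on the position process up to the stopping time $k^*$, and assume (4.6). The variables $\xi_{k^*+l}$, $l\ge0$, and $\theta$ remain independent with their original laws.

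We have $p_{k^*}\le100N_j+2$, so all moves in the next $n$ steps follow rule 2. If the particle survives them, its counter changes by $\mathrm{Re}(e^{\mathrm i\theta}Z)$, where
$$Z:=\sum_{l=0}^{n-1}\sigma_{k^*+l}\sum_{r=0}^{\xi_{k^*+l}-1}e^{\mathrm i\nu(p_{k^*+l}+r)} .$$
Survival therefore requires $|\mathrm{Re}(e^{\mathrm i\theta}Z)|\le4W$.

Put $Z_0:=\sum_{l<n}\sigma_{k^*+l}e^{\mathrm i\nu l}$. By (C1), the summands have period $3D$. Their sum over a period has modulus
$$\big|1+e^{\mathrm i\nu}-e^{2\mathrm i\nu}\big|\,\Big|\sum_{r<D}e^{\mathrm i\pi r/D}\Big|=\frac{|1-2\mathrm i\sin\nu|}{\sin(\pi/(2D))}\ge\frac{2D}\pi\ge\frac{3D}5 .$$
Since $3D$ divides $n$, we get $|Z_0|\ge n/5$.

For $l\le n$ we have $p_{k^*+l}=p_{k^*}+l+Y_l$, where $Y_l:=\sum_{r<l}(\xi_{k^*+r}-1)$ and $\mathbb E|Y_l|\le\sqrt n$. Moreover,
$$\big|e^{-\mathrm i\nu p_{k^*}}Z-Z_0\big|\le\Big|\sum_{l<n}\sigma_{k^*+l}(\xi_{k^*+l}-1)e^{\mathrm i\nu l}\Big|+2\nu\sum_{l<n}(|Y_l|+1).$$
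The right-hand side has expectation at most $n^{1/2}+4\nu n^{3/2}$. By Markov's inequality,
$$\mathbb P(|Z|<n/10)\le10n^{-1/2}+40\nu n^{1/2}.$$

Finally, $\theta$ is uniform and independent of $Z$, and $\mathbb P(|\cos\theta|\le a)\le a$ for $a\ge0$. Given any $Z$ with $|Z|\ge n/10$, the inequality $|\mathrm{Re}(e^{\mathrm i\theta}Z)|\le4W$ thus has probability at most $40W/n$. Adding the two bounds proves the lemma. ∎

For $j\ge j_0$, define
$$\eta_j:=\sup_{i>j}\big(\zeta_i+200\cdot2^{-i}\big).$$
These numbers are positive and nonincreasing, and they tend to 0.

**Lemma 4.3.** *Let $j\ge j_0$. Start a random particle at a time $q\le201N_j$, in any state whose position exceeds $211N_j$. With probability at least $1-\eta_j$, both of the following hold:*

*(i) The particle is eventually killed.*

*(ii) For every $j'>j$, at time $200N_{j'}$ it is dead or its position exceeds $211N_{j'}$.*

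**Proof.** Put $a:=p_q-q>10N_j$, and let $i$ be the least index greater than $j$ with $a<20N_i$. Then $a\ge10N_{i-1}$, and $a\ge20N_{i-1}$ if $i>j+1$. Also $p_q<201N_{i-1}+20N_i<100N_i$.

By Kolmogorov's maximal inequality, outside an event of probability at most $50N_i/N_{i-1}^2=200\cdot2^{-i}$ we have
$$\Big|\sum_{l=q}^{k-1}(\xi_l-1)\Big|\le N_{i-1}\qquad(q\le k\le100N_i). \tag{4.7}$$
Assume (4.7). Since jumps are nonnegative,
$$p_k-k\ge a-N_{i-1}\qquad(q\le k\le100N_i). \tag{4.8}$$
So the entrance time $k^*$ into gate $i$ is at most $100N_i$. The jumps before that time total at most $2N_{i-1}$, and hence
$$9N_{i-1}\le p_{k^*}-k^*\le20N_i+3N_{i-1}.$$
As $p_{k^*}\in\{100N_i+1,100N_i+2\}$, condition (4.6) holds for gate $i$.

By Lemma 4.2, outside a further event of probability at most $\zeta_i$, the particle is dead at time $100N_i$. This proves (i), and also (ii) for $j'\ge i$. If $j<j'<i$, then (4.8) applies at $k=200N_{j'}$ and gives $p_k\ge200N_{j'}+19N_{i-1}>211N_{j'}$. ∎

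We remove the small exceptional mass by soft thresholding. Choose indices $j_0<j_1<j_2<\cdots$ with $\sum_r\sqrt{\eta_{j_r}}<\infty$. Let $B_r$ be the set of states with position at most $211N_{j_r}$, so that $B_0=\emptyset$. For $r\ge1$, put
$$\Gamma_r:=B_r\setminus B_{r-1},\qquad\tau_r:=\sqrt{\eta_{j_{r-1}}}\big/N_{j_r}.$$
Let $S$ multiply each nonzero component $1_{\Gamma_r}x$ of $x\in L^2(X)$ by $(1-\tau_r/\|1_{\Gamma_r}x\|)_+$. Then $Id-S$ is the metric projection onto
$$\{x:\ \|1_{\Gamma_r}x\|\le\tau_r\text{ for all }r\geq 1\},$$
so $S$ is firmly nonexpansive. Let $P$ be the metric projection onto the closed unit ball of $L^2(X)$, and define
$$F_\sigma:=Q_\sigma Q_\sigma SP .$$
All these operators fix 0.

**Lemma 4.4.** *For every $x^0\in L^2(X)$, the sequence $x^{k+1}=F_{\sigma_k}x^k$ converges strongly to 0.*

**Proof.** Replacing $x^0$ by $Px^0$, we may assume that $\|x^k\|\le1$ for all $k$. Neither $S$ nor $P$ increases the pointwise absolute value. So (4.4) gives
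$$(x^{k+1})^2\le\bar K_{\sigma_k}\big((SPx^k)^2\big)\le\bar K_{\sigma_k}\big((x^k)^2\big). \tag{4.9}$$
Thus, for $k\ge q$, the function $(x^k)^2$ is dominated by the surviving density of random particles started at time $q$ with density $(x^q)^2$.

Since $\{\tau_r\}$ decreases, each nonzero component of $x$ in $B_r$ is multiplied under $S$ by at most $(1-\tau_r/\|1_{B_r}x\|)_+$. Positions never decrease, so the first inequality of (4.9) yields
$$\|1_{B_r}x^{k+1}\|\le\|1_{B_r}SPx^k\|\le\big(\|1_{B_r}x^k\|-\tau_r\big)_+. \tag{4.10}$$

Put $k_0:=0$ and $k_r:=201N_{j_r}$ for $r\ge1$. We claim that $1_{B_r}x^{k_r}=0$ for all $r$. This is trivial for $r=0$. If it holds for $r-1$, then domination and Lemma 4.3(ii) give
$$\|1_{B_r}x^{200N_{j_r}}\|\le\sqrt{\eta_{j_{r-1}}}=N_{j_r}\tau_r .$$
Applying (4.10) $N_{j_r}$ times proves the claim for $r$.

The claim, domination and Lemma 4.3(i) now give $\limsup_k\|x^k\|^2\le\eta_{j_r}$ for every $r$. Let $r\to\infty$. ∎

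Next we construct the vectors that a perturbed run will follow. Put $q_j:=E_j+1\le101N_j$.

**Lemma 4.5.** *For each $j>j_0$ there are unit vectors $w^k=w_j^k\in L^2(X)$, $k\ge q_j$, such that $w^{k+1}=R_{\sigma_k}w^k$ and, for each $\delta\in(0,1]$,*
$$\lim_{j\to\infty}\sum_{k\ge q_j}\|w^{k+1}-w^k\|^2=0,\qquad\lim_{j\to\infty}\sum_{k\ge q_j}\|SP(\delta w^k)-\delta w^k\|=0. \tag{4.11}$$

**Proof.** Start a particle at time $q_j$ at position $q_j+J_j$, and let it make exactly one move, of sign $\sigma_k$, at each step $k$. Let $(w^k)^2$ be its surviving density and $(g^k)^2$ the law of its position, with $w^k,g^k\ge0$. Then $w^{k+1}=R_{\sigma_k}w^k$. The difference $p_k-k$ is the sum of the jumps made so far, including $J_j$.

*Survival.* In gate $i>j$ we have $0\le p_k-k\le2N_{i-1}$. By (C2), the control alternates throughout the crossing. If the particle is at position $p$ in this gate at time $k$, its counter has therefore changed since entrance by
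$$d_k(p,\theta):=\sum_{p'=100N_i+1}^{p-1}(-1)^{k-p+p'}\cos(\nu_ip'+\theta).$$
Summing a geometric series gives $|d_k|\le1/\cos(\nu_i/2)\le2\le W_i$. The initial counter lies in $[-W_i,W_i]$, so the particle is never killed and $\|w^k\|=1$. Outside the gates $w^k=g^k$, and in gate $i$,
$$w^k(p,\theta,c)=g^k(p)\,h_i\big(c-d_k(p,\theta)\big).$$

*The first limit.* By (4.3), two translates of $h_i$ whose shifts differ by at most 4 are at distance at most $2\pi/W_i$. Hence
$$\|w^{k+1}-w^k\|^2\le2\|g^{k+1}-g^k\|^2+8\pi^2\sum_{i>j}W_i^{-2}\,\mathbb P(p_k\text{ is in gate }i). \tag{4.12}$$
The position is a time-homogeneous Markov chain. By Lemma 4.1, applied to its transition operator, $\|g^{k+1}-g^k\|$ is nonincreasing in $k$.

For $i\ge j$ we have $p_{q_i}=q_i+J_j+\dots+J_i$ and $p_{q_i+1}=p_{q_i}+1$. These two laws are the convolutions of one probability measure with $f_i^2$ and with $f_i(\cdot-1)^2$. Apply Lemma 4.1 to this convolution operator. With (4.3), we obtain
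$$\|g^{k+1}-g^k\|^2\le2\pi^2/N_i^2\qquad(k\ge q_i).$$
The particle spends exactly $2n_i+2$ time instants in gate $i>j$. Summing (4.12) over $k$ gives
$$\sum_{k\ge q_j}\|w^{k+1}-w^k\|^2\le404\pi^2\sum_{i\ge j}\frac{N_{i+1}}{N_i^2}+8\pi^2\sum_{i>j}\frac{2n_i+2}{W_i^2}.$$
Both sums on the right are tails of convergent series.

*The second limit.* We have $P(\delta w^k)=\delta w^k$, and $S$ changes the component on $\Gamma_r$ by at most $\tau_r$ in norm. Since $p_k\ge k$, this component vanishes for $k>211N_{j_r}$. The second sum in (4.11) is therefore at most
$$\sum_{r\ge1:\ 211N_{j_r}\ge q_j}211N_{j_r}\tau_r=211\sum_{r\ge1:\ 211N_{j_r}\ge q_j}\sqrt{\eta_{j_{r-1}}},$$
which is again a tail of a convergent series. ∎

**Theorem 4.6.** *Suppose that the series in (1.1) converges. Then there is a $\limsup$-admissible scheme in a separable Hilbert space, with four firmly nonexpansive input operators having no common fixed point, two output operators, $\lambda_k\equiv1$, $C=\{0\}$ and $\Delta\le\psi$, such that:*

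*(i) Every orbit from time 0 converges strongly to 0.*

*(ii) For every $y^0$ and every $\delta\in(0,1]$, there are $q\in\mathbb N$ and a unit vector $v$ for which the sequence*
$$y^{q+1}=G_q(y^q+\delta v),\qquad y^{k+1}=G_ky^k\quad(k\ne q)$$
*satisfies $\|y^k\|\ge3\delta/4$ for all $k>q$ and does not converge strongly.*

*In particular, the scheme is not strongly resilient.*

**Proof.** On $\mathcal H:=L^2(X)\oplus\mathbb R$, define
$$U_1(x,s):=(Px,1),\quad U_2(x,s):=(Sx,0),\quad U_3(x,s):=(Q_{+1}x,0),\quad U_4(x,s):=(Q_{-1}x,0).$$
These operators are firmly nonexpansive, and $U_1$ and $U_2$ have no common fixed point. At step $k$, use the single string $(1,2,3,3)$ if $\sigma_k=1$, and $(1,2,4,4)$ otherwise. Here $\rho=1/4$, so $\lambda_k=1$ is permitted with $\varepsilon=1/4$. We have
$$G_k(x,s)=T_k(x,s)=(F_{\sigma_k}x,0).$$
By (C3), the scheme is $\limsup$-admissible, and $\Delta\le\psi$ for $\bar\omega=(\frac12,\frac12)$. Lemma 4.4 gives (i). Since $0\in C$ and each point of $C$ has a constant orbit, $C=\{0\}$.

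For (ii) we may disregard the last coordinate. Let $\{x^k\}$ be the unperturbed orbit of $y^0$. Take $q:=q_j$ and $v:=w^q$ from Lemma 4.5. Put
$$\epsilon_q:=\|x^q\|=\|y^q+\delta v-\delta w^q\|,\qquad \epsilon_k:=\|y^k-\delta w^k\|\quad(k>q).$$
Since $R_{\sigma_k}(\delta w^k)=\delta w^{k+1}$ and $SP$ is nonexpansive, (4.5) gives
$$\epsilon_{k+1}^2\le\big(\epsilon_k+\|SP(\delta w^k)-\delta w^k\|\big)^2+\|w^{k+1}-w^k\|^2\qquad(k\ge q).$$
For $a,b,c\ge0$ we have $(a+b)^2+c^2\le(a+\sqrt{b^2+c^2})^2$. Induction therefore yields
$$\sup_{k\ge q}\epsilon_k\le\|x^q\|+\sum_{k\ge q}\|SP(\delta w^k)-\delta w^k\|+\Big(\sum_{k\ge q}\|w^{k+1}-w^k\|^2\Big)^{1/2}.$$
By (i) and (4.11), the right-hand side is at most $\delta/4$ for large $j$. Then $\|y^k\|\ge3\delta/4$ for all $k>q$.

Both output operators are continuous and occur infinitely often, so a strong limit of $\{y^k\}$ would belong to $C=\{0\}$. Hence there is no such limit. Finally, $\{y^k\}$ has the form in Definition 2.3, with $v^k=0$ for $k\ne q$. ∎

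We arrive at our main result.

**Theorem 4.7.** *For a nondecreasing function $\psi:\mathbb N\to[1,\infty)$, the following are equivalent:*

*(i) $\displaystyle\sum_{n\ge2}\frac1{n(\log n)\psi(n)^2}=\infty$.*

*(ii) In every real Hilbert space, every $\limsup$-admissible scheme with $C\ne\emptyset$ and discrepancy $O(\psi)$ has the shadowing property.*

*(iii) In every real Hilbert space, every such scheme is strongly bounded perturbations resilient.*

**Proof.** Theorem 3.5 shows that (i) implies (ii), and Lemma 3.3 shows that (ii) implies (iii). If (i) fails, then (iii) fails by Theorem 4.6. ∎

**Remark 4.8.**

(a) If $\psi(n)=(\log\log n)^\alpha$ for large $n$, with $\alpha\ge0$, then the terms of (2.1) have order $j^{-2\alpha}$. So the conditions of Theorem 4.7 hold exactly when $\alpha\le1/2$.

(b) If $C\neq\emptyset$ and $\lambda_k<(1+\rho)/2$ for all $k$, then no discrepancy condition is needed. By (2.3), $\lambda_k(Id-T_k)$ has Lipschitz constant at most $2\lambda_k/(1+\rho)<1$. Banach's fixed point theorem shows that $G_k$ is onto. Every orbit from time $q$ then extends back to time 0, and Lemma 3.3 applies.

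(c) The strict inequality in (b) is needed. On $L^2(X)$, apply the factors $P,S,Q_{\sigma_k},Q_{\sigma_k}$ one at a time, as strings of length one. This scheme is $\limsup$-admissible, with $C=\{0\}$, $\rho=1$ and $\lambda_k=1=(1+\rho)/2$. Along an orbit the norm is nonincreasing, and every fourth iterate follows the iteration studied above. Hence this scheme is not strongly resilient.

## 5 Application to the Superiorization Methodology

Let $\phi:\mathcal H\to\mathbb R$ be convex and continuous. The superiorized GDSA algorithm [3, Algorithm 5.1] inserts finitely many steps, of lengths $\beta_{k,n}>0$, before each application of $G_k$, where $\sum_{k,n}\beta_{k,n}<\infty$. Each step follows a normalized negative subgradient of $\phi$ at the current point, and is omitted if that point minimizes $\phi$. The theorems of alternatives in [3, Theorem 5.4] and [5, Theorem 3.2] assume that this algorithm converges strongly. The next corollary tells when that assumption is inherited from the basic algorithm.

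**Corollary 5.1.** *(i) Let a $\limsup$-admissible scheme have $C\ne\emptyset$ and discrepancy $O(\psi)$, where $\psi$ satisfies (1.1). If all its orbits from time 0 converge strongly to points of $C$, then so do all its superiorized runs.*

*(ii) Suppose that (1.1) fails, and consider the scheme of Theorem 4.6. For every $y^0$ and every $\delta\in(0,1]$, there are a continuous linear function $\phi$ and positive step lengths of total at most $2\delta$ for which the superiorized run from $y^0$ does not converge strongly.*

**Proof.** (i) A superiorized run has the form in Definition 2.3, with $\beta_k=\sum_n\beta_{k,n}$ and $\|v^k\|\le1$. Apply Theorem 3.5.

(ii) Take $q$ and $v$ from Theorem 4.6(ii), and let $\phi(x):=-\langle v,x\rangle$. Its normalized negative gradient is $v$. Use one inner step per iteration, with $\beta_q=\delta$ and $\sum_{k\ne q}\beta_k\le\delta/4$. By nonexpansiveness, this run stays within $\delta/4$ of the sequence in Theorem 4.6(ii). Its norm is thus at least $\delta/2$ after time $q$, whereas a strong limit would belong to $C=\{0\}$. ∎

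## 6 Conclusion

For $\limsup$-admissible GDSA schemes with a nonempty target set, strong convergence from all starting points need not survive summable perturbations or superiorization. The growth bounds on the discrepancy that guarantee its survival are exactly those satisfying (1.1). This is a statement about the whole operator class of [3]. We do not classify individual controls, and we do not claim that (1.1) is necessary for narrower classes, such as affine operators or metric projections.
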